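\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Bk}{\mathcal{B}_\kappa^+}
\newcommand{\Wass}{\mathsf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vb}{\bar V_\kappa}
\newcommand{\M}{\mathrm{M}}

\title{An Elementary Proof of Lipschitz Regularity\\ in Wasserstein Robust Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

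\begin{document}
\maketitle

\begin{abstract}
Wang and Blanchet recently showed that Wasserstein ambiguity of any positive radius makes the value function of a discounted control problem locally Lipschitz, under Lipschitz and drift conditions on the model. Their proof rests on strong duality for Wasserstein robust expectations and on the weak compactness of Wasserstein balls. This paper gives a short proof that needs neither. It uses one operation: couple the adversary's sample with a nominal sample, and on a suitable event reset the first to the second. Resetting on a coin toss gives the Lipschitz estimate. Resetting outside a large ball shows that value iteration converges to a fixed point. We recover the kernel-robust theorem, the noise-robust theorem, and the extension of the latter to approximate law matching, all under the original assumptions. The factor $p2^{p-1}$ in the Lipschitz bounds improves to $p$.
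\end{abstract}

\section{Introduction}

In a robust Markov decision process, a controller maximizes its reward while an adversary picks each transition law from a neighborhood of a nominal one. Wang and Blanchet \cite{WB} found that when the neighborhood is a $p$-Wasserstein ball of radius $\delta>0$, the adversary also smooths the problem. The minimal non-negative solution of the Bellman equation has a weighted Lipschitz constant of order $1/\delta$, although for $\delta=0$ it need not be Lipschitz at all.

This paper gives an elementary proof of that theorem. The mechanism can be seen in a one-period problem.

\begin{example}\label{ex:step}
Let the nominal next state be the point $x\in[0,\infty)$, and let the payoff be the discontinuous function $h=\one_{(0,\infty)}$. Moving mass $m$ to the origin uses $mx^p$ of the adversary's budget $\delta^p$. The robust value is therefore $0$ for $x\le\delta$ and $1-(\delta/x)^p$ for $x\ge\delta$, a function with Lipschitz constant $p/\delta$. When $x$ moves from $\delta$ to $\delta+\rho$, the adversary keeps its previous choice with probability $(1+\rho/\delta)^{-p}$ and otherwise accepts the nominal state.
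\end{example}

The adversary can respond in this way on any metric space and for any payoff. Doing so costs it a small fraction of the \emph{nominal} expected payoff, which is the quantity that the drift condition controls. We apply this observation to both models of \cite{WB}.
\begin{itemize}[leftmargin=*]
\item For ambiguity in the transition kernel, Theorem~\ref{thm:kernel} contains \cite[Theorem 1]{WB}.
\item For ambiguity in the law of the driving noise, Theorem~\ref{thm:noise} contains \cite[Theorems 2 and 3]{WB}, whether or not the adversary sees the current action.
\end{itemize}

The main contribution is to replace the two analytic foundations of the original proof by one inequality, Lemma~\ref{lem:reset}, whose proof takes a few lines. In \cite{WB}, the Lipschitz estimate comes from the duality theorem of Blanchet and Murthy \cite{BM} and a bound on the dual multiplier. The passage to the limit comes from weak compactness of Wasserstein balls (see \cite{YKW}) and the Portmanteau theorem. Here both steps are applications of Lemma~\ref{lem:reset}. Beyond basic integration theory, we use only the triangle inequality for the Wasserstein distance and Dini's theorem. We do not need optimal couplings or worst-case laws to exist. Lemma~\ref{lem:reset}, the tail bound \eqref{eq:tail}, and the three paragraphs in Section~\ref{sec:kernel} make up the whole proof for the kernel model.

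\subsection{Literature Review}

\paragraph{Robust control and regularity of value functions.}
Robust dynamic programming was developed by Iyengar \cite{Iy} and by Nilim and El Ghaoui \cite{NE}. Hinderer \cite{Hi} studies Lipschitz value functions without ambiguity. Neufeld, Sester, and \v{S}iki\'c \cite{NSS} obtain a contracting robust Bellman operator from a drift bound on every law in the ambiguity set, whereas here the bound concerns only the nominal law. The closest work is \cite{WB}, which contains the only earlier proof of these theorems known to us. We take from it the models, the assumptions, the monotone iteration scheme, and the idea of comparing two states by enlarging the radius.

\paragraph{Mixing with the nominal law.}
Mixing a law with the center of an ambiguity set is a known device. Zhang, Yang, and Gao \cite[Lemma 1]{ZYG} base a short duality proof on the concavity of the worst-case loss in the transport budget, and the special case \eqref{eq:mix} of our lemma also follows from that concavity. Pichler and Xu \cite{PX} compare ambiguity balls with different centers and radii, and Guo \cite[Lemma 6.16]{Guo} uses the same kind of mixture to prove Lipschitz dependence on the radius. Modifying a transport plan so that some mass stays in place is familiar from duality arguments such as \cite{BM,GK}. What we add is that these two devices, combined in one inequality, suffice for the full infinite-horizon theorem.

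\section{The Robust Control Models}

Let $\X$, $\A$, and $\W$ be Polish spaces of states, actions, and noise values. We write $d$ for the metric on either $\X$ or $\W$, and assume that closed balls in these two spaces are compact. Fix $p\in[1,\infty)$, a discount factor $\gamma\in(0,1)$, and a radius $\delta>0$.

For $E\in\{\X,\W\}$, fix a point $e_0\in E$ and let $\cP_p(E)$ be the set of Borel probability measures that integrate $d(\cdot,e_0)^p$. The Wasserstein distance $\Wass_p(\mu,\nu)$ is the infimum of $(\E\, d(Z,Y)^p)^{1/p}$ over all couplings with $Z\sim\mu$ and $Y\sim\nu$. It is a metric on $\cP_p(E)$, and $\Wass_1\le\Wass_p$ \cite[Chapter 6]{Vi}. For $\mu\in\cP_p(E)$, call $\nu\in\cP_p(E)$ \emph{feasible for $\mu$} if $\Wass_p(\nu,\mu)\le\delta$. The robust expectation of a Borel function $h:E\to[0,\infty]$ is
\[
 I_\mu(h):=\inf\Big\{\int h\,d\nu:\ \nu\text{ is feasible for }\mu\Big\}.
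\]
It is monotone in $h$, and $0\le I_\mu(h)\le\int h\,d\mu$.

\paragraph{Kernel-robust model.}
The data are a reward $r:\X\times\A\times\X\to[0,\infty)$ and a Borel kernel with $P_0(\cdot\mid x,a)\in\cP_p(\X)$. The Bellman operator is
\begin{equation}\label{eq:Tk}
 \cT_\delta u(x):=\sup_{a\in\A} I_{P_0(\cdot\mid x,a)}\big(r(x,a,\cdot)+\gamma u\big).
\end{equation}

\paragraph{Noise-robust model.}
The data are a reward $r:\X\times\A\times\W\to[0,\infty)$, dynamics $f:\X\times\A\times\W\to\X$, and a nominal noise law $\psi_0\in\cP_p(\W)$. The adversary is either current-action-aware (CAA) or current-action-unaware (CAU). Let $\Phi_{\mathrm{CAA}}$ be the set of point masses on $\A$, and $\Phi_{\mathrm{CAU}}$ the set of all Borel probability measures on $\A$. For $\M\in\{\mathrm{CAA},\mathrm{CAU}\}$, the Bellman operator is
\begin{equation}\label{eq:Tn}
 \cT^\M_\delta u(x):=\sup_{\phi\in\Phi_\M} I_{\psi_0}\Big(\int_\A\big[r(x,a,\cdot)+\gamma u(f(x,a,\cdot))\big]\phi(da)\Big).
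\end{equation}

\subsection{Resetting to the Nominal Sample}

Let $\mu\in\cP_p(E)$, and let $h:E\to[0,\infty]$ be Borel with $\int h\,d\mu<\infty$. For $s\ge0$, put
\[
 \omega(s)=\omega_{h,\mu}(s):=\inf_{b\ge0}\Big\{bs+\int(h-b)^+d\mu\Big\}.
\]
This function is non-decreasing. Since $\int(h-b)^+d\mu\to0$ as $b\to\infty$, we have $\omega(s)\to\omega(0)=0$ as $s\downarrow0$.

\begin{lemma}\label{lem:reset}
With $\mu$ and $h$ as above, let $\nu\in\cP_p(E)$ and $\rho\ge0$ satisfy $\Wass_p(\nu,\mu)\le\delta+\rho$. Then, for every Borel set $S\subset E$,
\begin{equation}\label{eq:reset}
 I_\mu(h)\le\int_S h\,d\nu+\frac{p\rho}{\delta}\int h\,d\mu+\omega\big(\nu(S^c)\big).
\end{equation}
\end{lemma}

\begin{proof}
The right side is continuous in $\rho$, so we may assume $\Wass_p(\nu,\mu)<\delta+\rho$. Couple $Z\sim\mu$ and $Y\sim\nu$ so that $\E\,d(Z,Y)^p\le(\delta+\rho)^p$. Let $B$ be an event independent of $(Z,Y)$, of probability $t:=(1+\rho/\delta)^{-p}$. By Bernoulli's inequality, $1-t\le p\rho/\delta$. Define
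\[
 Y':=Y\ \text{ on }B\cap\{Y\in S\},\qquad Y':=Z\ \text{ otherwise}.
\]
Then $\E\,d(Z,Y')^p\le t(\delta+\rho)^p=\delta^p$, so the law of $Y'$ is feasible for $\mu$. Hence
\[
 I_\mu(h)\le\E\,h(Y')\le\E[h(Y);\,Y\in S]+(1-t)\,\E\,h(Z)+\E[h(Z);\,Y\notin S].
\]
The last term is at most $b\,\nu(S^c)+\int(h-b)^+d\mu$ for every $b\ge0$.
\end{proof}

For the Lipschitz estimates we take $S=E$, which gives
\begin{equation}\label{eq:mix}
 I_\mu(h)\le\int h\,d\nu+\frac{p\rho}{\delta}\int h\,d\mu
 \qquad\text{whenever }\Wass_p(\nu,\mu)\le\delta+\rho.
\end{equation}
Letting $\rho\downarrow0$ in Example~\ref{ex:step} shows that the factor $p$ in \eqref{eq:mix} is optimal.

To pass to limits we take $\rho=0$ and use the compact ball $K_N:=\{y\in E:d(y,e_0)\le N\}$. Every $\nu$ feasible for $\mu$ has $\int d(\cdot,e_0)\,d\nu\le C_\mu:=\delta+\int d(\cdot,e_0)\,d\mu$, so Markov's inequality gives
\begin{equation}\label{eq:tail}
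 \nu(K_N^c)\le C_\mu/N .
\end{equation}

\subsection{Weighted Lipschitz Functions}

Fix a Borel weight $\kappa:\X\to[1,\infty)$ that is bounded on compact sets, and put
\[
 c(x,x'):=(\kappa(x)+\kappa(x'))\,d(x,x'),\qquad
 \|u\|_\kappa:=\sup_x\frac{|u(x)|}{\kappa(x)},\qquad
 [u]_\kappa:=\sup_{x\ne x'}\frac{|u(x)-u(x')|}{c(x,x')}.
\]
Let $\Bk$ be the set of non-negative Borel functions with $\|u\|_\kappa<\infty$. For constants $H,L\ge0$, define
\[
 \cC(H,L):=\big\{u:\ 0\le u\le H\kappa,\ \ u(x')\le u(x)+Lc(x,x')\text{ for all }x,x'\in\X\big\}.
\]
This set contains $0$ and is closed under pointwise limits. Its members satisfy $[u]_\kappa\le L$. They are continuous because $\kappa$ is bounded on balls, and so they belong to $\Bk$.

\section{Ambiguity in the Transition Kernel}\label{sec:kernel}

We start with the operator \eqref{eq:Tk}. The hypotheses are those of \cite[Assumption 1]{WB}.

\begin{assumption}\label{as:kernel}
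The reward $r$ is continuous. There are constants $L_r,L_P,R_\kappa,D_\kappa\in[0,\infty)$ with $\gamma D_\kappa<1$ such that, for all $x,x',y\in\X$ and $a\in\A$:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $|r(x,a,y)-r(x',a,y)|\le L_r\,c(x,x')$;
\item $\int r(x,a,z)\,P_0(dz\mid x,a)\le R_\kappa\kappa(x)$ and $\int\kappa(z)\,P_0(dz\mid x,a)\le D_\kappa\kappa(x)$;
\item $\Wass_p\big(P_0(\cdot\mid x,a),P_0(\cdot\mid x',a)\big)\le L_P\,d(x,x')$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:kernel}
Under Assumption~\ref{as:kernel}, the iterates $V_0:=0$, $V_{n+1}:=\cT_\delta V_n$ satisfy
\[
 \|V_n\|_\kappa\le\Vb:=\frac{R_\kappa}{1-\gamma D_\kappa}
\]
and increase pointwise to a function $V\in\Bk$. This function is the smallest fixed point of $\cT_\delta$ in $\Bk$, and
\begin{equation}\label{eq:Lk}
 [V]_\kappa\le L:=L_r+\frac{pL_P\Vb}{\delta}.
\end{equation}
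Thus $[V]_\kappa=O(1/\delta)$ as $\delta\downarrow0$.
\end{theorem}

Since $R_\kappa+\gamma D_\kappa\Vb=\Vb$, the bound in \cite[Theorem 1]{WB} is \eqref{eq:Lk} with $p2^{p-1}$ in place of $p$.

\begin{proof}
Write $\cC:=\cC(\Vb,L)$.

\paragraph{The operator preserves $\cC$.}
Fix $u\in\cC$ and $a\in\A$, and put $\mu_x:=P_0(\cdot\mid x,a)$ and $h_x:=r(x,a,\cdot)+\gamma u$. By (ii),
\[
 0\le I_{\mu_x}(h_x)\le\int h_x\,d\mu_x\le(R_\kappa+\gamma D_\kappa\Vb)\,\kappa(x)=\Vb\,\kappa(x).
\]
If $\nu$ is feasible for $\mu_x$, then $\Wass_p(\nu,\mu_{x'})\le\delta+L_Pd(x,x')$ by (iii). So \eqref{eq:mix} and (i) give
\[
 I_{\mu_{x'}}(h_{x'})\le\int h_{x'}\,d\nu+\frac{pL_Pd(x,x')}{\delta}\,\Vb\,\kappa(x')\le\int h_x\,d\nu+Lc(x,x').
\]
Taking the infimum over $\nu$, and then the supremum over $a$ in both displays, shows that $\cT_\delta u\in\cC$.

\paragraph{Monotone iteration.}
It follows that every $V_n$ lies in $\cC$. As $\cT_\delta$ is monotone and $V_0\le V_1$, the iterates increase to some $V\in\cC$. From $V_{n+1}=\cT_\delta V_n\le\cT_\delta V$ we get $V\le\cT_\delta V$. By induction, any fixed point in $\Bk$ dominates every $V_n$, and hence $V$. It remains to prove $\cT_\delta V\le V$.

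\paragraph{The limit is a fixed point.}
Fix $(x,a)$, and put $\mu:=P_0(\cdot\mid x,a)$ and $h:=r(x,a,\cdot)+\gamma V$, which is $\mu$-integrable by (ii). For $\nu$ feasible for $\mu$, apply Lemma~\ref{lem:reset} with $\rho=0$ and $S=K_N$. Together with \eqref{eq:tail}, it gives
\[
 I_\mu(h)\le\int_{K_N}h\,d\nu+\omega(C_\mu/N)
 \le\int\big[r(x,a,\cdot)+\gamma V_n\big]d\nu+\sup_{K_N}(V-V_n)+\omega(C_\mu/N).
\]
The infimum of the last integral over $\nu$ is at most $V_{n+1}(x)\le V(x)$. The continuous functions $V_n$ increase to the continuous function $V$, so they converge uniformly on the compact set $K_N$ by Dini's theorem. Letting $n\to\infty$ and then $N\to\infty$ yields $I_\mu(h)\le V(x)$. Since $a$ was arbitrary, $\cT_\delta V(x)\le V(x)$.
\end{proof}

\section{Ambiguity in the Driving Noise}

We turn to the operators \eqref{eq:Tn} and fix $\M\in\{\mathrm{CAA},\mathrm{CAU}\}$. The first hypothesis is \cite[Assumption 2]{WB}.

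\begin{assumption}\label{as:noise}
The maps $r$ and $f$ are continuous. There are constants $L_r,R_\kappa,D_\kappa\in[0,\infty)$ with $\gamma D_\kappa<1$ such that, for all $x,x'\in\X$, $a\in\A$, and $w,w'\in\W$:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $|r(x,a,w)-r(x',a,w')|\le L_r(\kappa(x)+\kappa(x'))\big(d(x,x')+d(w,w')\big)$;
\item $\int r(x,a,\cdot)\,d\psi_0\le R_\kappa\kappa(x)$ and $\int\kappa(f(x,a,\cdot))\,d\psi_0\le D_\kappa\kappa(x)$.
\end{enumerate}
\end{assumption}

The second hypothesis says that a change of state can be offset by a comparable change of noise law. Let $Q_x(\phi,\psi)$ be the law of $f(x,A,W)$ for independent $A\sim\phi$ and $W\sim\psi$. Let $\Wass_\kappa(Q,Q')$ be the infimum of $\int c\,d\pi$ over all couplings $\pi$ of $Q$ and $Q'$.

\begin{assumption}\label{as:match}
There are constants $L_P,L^*\in[0,\infty)$ with $\gamma L^*<1$ and the following property. Given $x,x'\in\X$, $\phi\in\Phi_\M$, and $\psi$ feasible for $\psi_0$, some $\psi'\in\cP_p(\W)$ satisfies
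\[
 \Wass_p(\psi,\psi')\le L_P\,d(x,x')
 \qquad\text{and}\qquad
 \Wass_\kappa\big(Q_x(\phi,\psi),Q_{x'}(\phi,\psi')\big)\le L^*c(x,x').
\]
\end{assumption}

\begin{remark}
This is the hypothesis of \cite[Theorem 3]{WB}, required here only at the fixed radius $\delta$. The exact matching condition $Q_x(\phi,\psi)=Q_{x'}(\phi,\psi')$ of \cite[Theorem 2]{WB} gives $L^*=0$. The next theorem therefore contains both results, again with $p$ in place of $p2^{p-1}$.
\end{remark}

\begin{theorem}\label{thm:noise}
Under Assumptions~\ref{as:noise} and~\ref{as:match}, the iterates $V_0:=0$, $V_{n+1}:=\cT^\M_\delta V_n$ satisfy $\|V_n\|_\kappa\le\Vb:=R_\kappa/(1-\gamma D_\kappa)$ and increase pointwise to a function $V\in\Bk$. This function is the smallest fixed point of $\cT^\M_\delta$ in $\Bk$, and
\[
 [V]_\kappa\le L:=\frac{1}{1-\gamma L^*}\Big(L_r(1+L_P)+\frac{pL_P\Vb}{\delta}\Big).
\]
If the same constants work for all radii, as in \cite{WB}, then $[V]_\kappa=O(1/\delta)$ as $\delta\downarrow0$.
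\end{theorem}

\begin{proof}
Write $\cC:=\cC(\Vb,L)$ and $I:=I_{\psi_0}$. For $\phi\in\Phi_\M$ and $u\in\cC$, put
\[
 h_x^u(w):=\int_\A\big[r(x,a,w)+\gamma u(f(x,a,w))\big]\phi(da).
\]
Tonelli's theorem and Assumption~\ref{as:noise}(ii) give $0\le I(h^u_x)\le\int h^u_x\,d\psi_0\le\Vb\,\kappa(x)$.

\paragraph{The operator preserves $\cC$.}
Given $x,x'$ and a feasible $\psi$, take $\psi'$ from Assumption~\ref{as:match}. We have
\begin{align*}
 r(x',a,w')&\le r(x,a,w)+L_r(\kappa(x)+\kappa(x'))\big(d(x,x')+d(w,w')\big),\\
 u(y')&\le u(y)+Lc(y,y').
\end{align*}
Integrate the first line against $\phi$ and a coupling of $\psi$ and $\psi'$. Integrate the second against a coupling of $Q_x(\phi,\psi)$ and $Q_{x'}(\phi,\psi')$. All terms are non-negative, so the integrals are well defined. Taking the infimum over each coupling and using $\Wass_1\le\Wass_p$, we obtain
\[
 \int h^u_{x'}\,d\psi'\le\int h^u_x\,d\psi+\big(L_r(1+L_P)+\gamma L^*L\big)c(x,x').
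\]
Since $\Wass_p(\psi',\psi_0)\le\delta+L_Pd(x,x')$, inequality \eqref{eq:mix} and the definition of $L$ give
\[
 I(h^u_{x'})\le\int h^u_{x'}\,d\psi'+\frac{pL_P\Vb}{\delta}\,c(x,x')\le\int h^u_x\,d\psi+Lc(x,x').
\]
Taking the infimum over $\psi$ and the supremum over $\phi$ shows that $\cT^\M_\delta u\in\cC$.

\paragraph{Monotone iteration and the fixed point.}
The monotone iteration step of Theorem~\ref{thm:kernel} applies unchanged. It gives $V_n\uparrow V\in\cC$ and leaves only $\cT^\M_\delta V\le V$ to prove. Fix $x$ and $\phi$. The functions $h_x^{V_n}$ increase to $h_x^V$ by monotone convergence. They are lower semicontinuous by Fatou's lemma, because $r$, $f$, and $V_n$ are continuous. Proposition~\ref{prop:lsc} below then gives
\[
 I(h_x^V)=\sup_n I(h_x^{V_n})\le\sup_n V_{n+1}(x)=V(x).
\]
Taking the supremum over $\phi$ finishes the proof.
\end{proof}

\subsection{A Monotone Limit for Semicontinuous Integrands}

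In the CAA case the integrands above are finite and continuous, so the Dini argument of Section~\ref{sec:kernel} would suffice. In the CAU case, averaging over a non-compact action space may leave them only lower semicontinuous. We then round the adversary's sample to a finite set, and Lemma~\ref{lem:reset} pays for the extra transport.

\begin{proposition}\label{prop:lsc}
Let $\mu\in\cP_p(E)$, and let $h_n:E\to[0,\infty]$ be lower semicontinuous with $h_n\uparrow h$ and $\int h\,d\mu<\infty$. Then $I_\mu(h)=\sup_n I_\mu(h_n)$.
\end{proposition}

\begin{proof}
Let $\ell:=\sup_n I_\mu(h_n)$, so that $\ell\le I_\mu(h)<\infty$. Fix $N\ge1$ and put $g:=\min(h,N)\,\one_{K_N}$.

\paragraph{Rounding.}
We first show that $I_\mu(g)\le\ell$. Let $\epsilon>0$. For each $z\in K_N$, choose $n_z$ with $h_{n_z}(z)>g(z)-\epsilon$. Then
\[
 U_z:=\{y\in E:\ d(y,z)<\epsilon,\ h_{n_z}(y)>g(z)-\epsilon\}
\]
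is an open neighborhood of $z$. Cover $K_N$ by $U_{z_1},\dots,U_{z_m}$, and let $n:=\max_i n_{z_i}$. For $y\in K_N$, let $q(y)$ be the first $z_i$ with $y\in U_{z_i}$, and for $y\notin K_N$ let $q(y):=y$. The map $q$ is Borel, moves no point by more than $\epsilon$, and satisfies $g\circ q\le h_n+\epsilon$ on $E$.

If $\nu$ is feasible for $\mu$, its image under $q$ is within $\Wass_p$-distance $\delta+\epsilon$ of $\mu$. Applying \eqref{eq:mix} to $g$ and this image gives
\[
 I_\mu(g)\le\int h_n\,d\nu+\epsilon+pN\epsilon/\delta.
\]
Taking the infimum over $\nu$ gives $I_\mu(g)\le\ell+\epsilon+pN\epsilon/\delta$, and $\epsilon$ was arbitrary.

\paragraph{Removing the truncation.}
Choose a feasible $\nu$ with $\int g\,d\nu\le\ell+1/N$, and let $S:=K_N\cap\{h\le N\}$. We have $g=h$ on $S$ and $g=N$ on $K_N\setminus S$. By \eqref{eq:tail} and Markov's inequality, $\nu(S^c)\le(C_\mu+\ell+1)/N$. Lemma~\ref{lem:reset} with $\rho=0$ now yields
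\[
 I_\mu(h)\le\ell+\frac1N+\omega_{h,\mu}\Big(\frac{C_\mu+\ell+1}{N}\Big).
\]
Letting $N\to\infty$ gives $I_\mu(h)\le\ell$.
\end{proof}

\section{Conclusion}

The regularity theorems of Wang and Blanchet follow from the adversary's freedom to return to the nominal sample. Returning with small probability recovers the transport budget lost when the state moves, which gives the Lipschitz bound. Returning from outside a large ball reduces the convergence of value iteration to a compact set. In both cases the cost is measured under the nominal law, which explains why no growth condition is needed on the other laws in the ambiguity set.

\begin{thebibliography}{99}

\bibitem{BM} J. Blanchet and K. Murthy (2019). Quantifying distributional model risk via optimal transport. \emph{Mathematics of Operations Research}, 44(2):565--600.

\bibitem{GK} R. Gao and A. Kleywegt (2023). Distributionally robust stochastic optimization with Wasserstein distance. \emph{Mathematics of Operations Research}, 48(2):603--655.

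\bibitem{Guo} J. Guo (2026). Learning the center and radius of Wasserstein ambiguity sets for data-driven decision making. arXiv:2608.18123.

\bibitem{Hi} K. Hinderer (2005). Lipschitz continuity of value functions in Markovian decision processes. \emph{Mathematical Methods of Operations Research}, 62:3--22.

\bibitem{Iy} G. N. Iyengar (2005). Robust dynamic programming. \emph{Mathematics of Operations Research}, 30(2):257--280.

\bibitem{NSS} A. Neufeld, J. Sester, and M. \v{S}iki\'c (2023). Markov decision processes under model uncertainty. arXiv:2206.06109.

\bibitem{NE} A. Nilim and L. El Ghaoui (2005). Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 53(5):780--798.

\bibitem{PX} A. Pichler and H. Xu (2022). Quantitative stability analysis for minimax distributionally robust risk optimization. \emph{Mathematical Programming}, 191:47--77.

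\bibitem{Vi} C. Villani (2009). \emph{Optimal Transport: Old and New}. Springer.

\bibitem{WB} S. Wang and J. Blanchet (2026). Lipschitz regularity in Wasserstein robust stochastic optimal control. arXiv:2606.28633.

\bibitem{YKW} M.-C. Yue, D. Kuhn, and W. Wiesemann (2020). On linear optimization over Wasserstein balls. arXiv:2004.07162.

\bibitem{ZYG} L. Zhang, J. Yang, and R. Gao (2022). A short and general duality proof for Wasserstein distributionally robust optimization. arXiv:2205.00362.

\end{thebibliography}

\end{document}
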